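\documentclass[letterpaper,10pt,conference,onecolumn]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{assumption}{Assumption}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathbb{X}}
\newcommand{\U}{\mathbb{U}}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\eps}{\varepsilon}

\title{\LARGE \bf Near-Efficient Control of Strategic Multi-Agent Systems\\
with Communication Independent of the Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
A coordinator steers a constrained linear system for $T$ stages on behalf of strategic agents. Their private costs are time-invariant, strictly convex, differentiable, and minimal at the origin. Hespanhol and Aswani gave a mechanism, with messages of size proportional to $T$, that has an efficient Nash equilibrium. For controllable systems that can reach the origin strictly inside the constraints, we bring \emph{every} pure equilibrium within $\eps$ of the optimal total cost using messages whose size does not depend on $T$. If the costs lie between two fixed positive definite quadratics, then $O(\log(1/\eps))$ real numbers or $O(\log^2(1/\eps))$ bits suffice. For long horizons both orders are optimal whenever the state matrix is invertible and the initial state is small and nonzero. (When counting real numbers, we require a continuous selection of equilibria.) If the costs are only bounded above by a fixed multiple of $|\cdot|^q$ with $q>1$, then $O(\eps^{-1/(q-1)})$ numbers suffice, and no smaller exponent works for all systems. The real-valued mechanism is continuous and feasible for all messages, and with three or more agents it is budget balanced in equilibrium.
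\end{abstract}

\section{Introduction}

In buildings, power grids and water networks, one operator often controls coupled subsystems that belong to different parties. The operator knows the physics but not the preferences, and a party that is asked for its preferences may gain by distorting them. Groves payments \cite{groves} remove this incentive if entire cost functions are transmitted. Surrogate mechanisms \cite{yang,johari,farhadi} transmit finitely many parameters instead. Hespanhol and Aswani \cite{ha} brought that idea to optimal control. Their main theorem states that the efficient trajectory arises at some Nash equilibrium of a mechanism in which an agent with $n_i$ states and $m_i$ inputs reports $n_i(5T+4)+m_i(3T+2)$ numbers. It does not exclude inefficient equilibria, and the coordinator's problem can be infeasible away from equilibrium.

Stronger guarantees are known for static allocation problems. All equilibria are efficient in the budget-balanced mechanisms of \cite{sharma} for local public goods, of \cite{sinha} for a class of linear constraints, and of \cite{garjani} for shared capacities. The second is also feasible off equilibrium, and the third comes with a convergent learning rule. Each uses at least one number per decision variable, so for a trajectory its messages would again grow linearly in $T$. The least communication needed has been studied for exchange economies \cite{rr}, social choice rules \cite{segal}, and convex optimization without incentives \cite{luo}. To our knowledge, its dependence on the horizon and the accuracy of a control problem has not been determined.

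\subsection{Contributions}

Our first contribution is a surrogate mechanism for the model of \cite{ha}, with a tunable planning length $N\le T$. It uses at most $(n+m)N$ numbers in total, for a system with $n$ states and $m$ inputs. For $N=T$, every pure equilibrium is exactly efficient, under no assumption beyond those of \cite{ha}. Under a controllability and strict feasibility assumption, the loss in every pure equilibrium tends to zero as $N\to\infty$, uniformly in $T$. The loss is measured in total cost, not cost per stage.

Our second contribution is to determine how much communication a loss of $\eps$ requires under that assumption. The bounds for long horizons are as follows.
\begin{center}
\begin{tabular}{l|c|c|l}
Costs & Real numbers & Bits & Lower bound\\ \hline
between $\alpha|\cdot|^2$ and $\beta|\cdot|^2$ & $O(\log\frac1\eps)$ & $O(\log^2\frac1\eps)$ & same orders\\
at most $\beta|\cdot|^q$, $q>1$ & $O(\eps^{-1/(q-1)})$ & $O(\eps^{-1/(q-1)}\log\frac1\eps)$ & same exponent
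\end{tabular}
\end{center}
The first lower bound holds for each system with an invertible state matrix and a small nonzero initial state. The second is a worst case over systems. The bounds in bits apply to arbitrary finite mechanisms, and those in real numbers to mechanisms with a continuous equilibrium selection. The first bound also shows that exact efficiency requires $\Omega(T)$ numbers, so independence of the horizon is possible only with some loss.

Several ingredients are classical. Quadratic Groves fees and their balancing come from \cite{loeb,ledyard}, and we add a charge on multipliers to handle the constraints. Zero terminal constraints and exponential truncation bounds are standard in model predictive control \cite{keerthi,grune}, while our polynomial bound needs no lower bound on the costs. The finite mechanism follows the objection schemes of \cite{maskin,segal}. The use of the Borsuk--Ulam theorem is borrowed from nonlinear approximation \cite{devore}.

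\subsection{Outline}

The model is in Sect.~\ref{s:model} and the mechanism in Sect.~\ref{s:mech}. Sect.~\ref{s:eq} identifies the equilibria and proves the upper bounds. Sect.~\ref{s:lower} proves the lower bounds, and Sect.~\ref{s:hvac} treats a heating, ventilation and air-conditioning (HVAC) example.

\section{System Model}\label{s:model}

The dynamics are
\begin{equation}
x_{k+1}=Ax_k+Bu_k,\qquad x_0=\bar x,
\end{equation}
with $x_k\in\R^n$ and $u_k\in\R^m$. The coordinates are divided among $I\ge2$ agents, and agent $i$ owns $x^{(i)}_k\in\R^{n_i}$ and $u^{(i)}_k\in\R^{m_i}$. We write $w_k=(x_k,u_k)$ and $w^{(i)}_k=(x^{(i)}_k,u^{(i)}_k)$. The Euclidean norm is $|\cdot|$.

\subsection{Agent Model}

A trajectory is \emph{feasible} if $x^{(i)}_k\in\X_i$ for $k\le T$ and $u^{(i)}_k\in\U_i$ for $k<T$, where $\X_i$ and $\U_i$ are compact polytopes containing the origin. Let $\X$ and $\U$ be their products over the agents. The private cost of agent $i$ is
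\begin{equation}
\textstyle V_i=g_i(x^{(i)}_T)+\sum_{k=0}^{T-1}l_i(w^{(i)}_k).
\end{equation}
A profile $(l_i,g_i)_{i=1}^I$ is \emph{admissible} if each of these functions is strictly convex and differentiable, with minimum value $0$ at the origin. Up to additive constants, this is the class in \cite{ha}.

An absolute accuracy is meaningful only once the scale of the costs is fixed. For $q>1$ and $0<\alpha<\beta$, we therefore define two classes of admissible profiles:
\begin{itemize}
\item $\mathcal C(q,\beta)$, in which every $l_i$ and $g_i$ is at most $\beta|\cdot|^q$;
\item $\mathcal Q(\alpha,\beta)$, in which every $l_i$ and $g_i$ lies between $\alpha|\cdot|^2$ and $\beta|\cdot|^2$.
\end{itemize}
The bounds need only hold on $2(\X_i\times\U_i)$ for $l_i$ and on $2\X_i$ for $g_i$.

\subsection{Principal Model}

The coordinator, or \emph{principal}, knows the dynamics, the constraints and $\bar x$, and applies the inputs. We assume that a feasible trajectory exists. The \emph{efficient trajectory} $w^*$ is the unique feasible minimizer of $J=\sum_iV_i$. The \emph{loss} of a feasible trajectory $w$ is $J(w)-J(w^*)$. Our horizon-free results use the following condition.

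\begin{assumption}\label{a:1}
The pair $(A,B)$ is controllable. There are an integer $N_0\ge1$ and a trajectory $(w^\circ_k)_{k\ge0}$ from $\bar x$ that lies in the interior of $\X\times\U$ and has $w^\circ_k=0$ for $k\ge N_0$.
\end{assumption}

In particular, the origin is interior. We fix a deadbeat gain $F$, so that $(A+BF)^n=0$. The letters $c,C>0$ and $\rho\in(0,1)$ denote constants that may change from line to line. They depend on the system, including its constraints and $\bar x$, and on $q,\alpha,\beta$. They never depend on the horizon, the planning length, the accuracy or the profile. Throughout, $0<\eps\le1/2$.

\section{Mechanism Specification}\label{s:mech}

\subsection{Definition of a Mechanism}

A \emph{mechanism} gives each agent a message set, and assigns to every message profile a feasible trajectory and real fees $p_1,\dots,p_I$. A \emph{Nash equilibrium} (NE) is a message profile at which no agent $i$ can lower $V_i+p_i$ by changing its own message. As in \cite{ha}, equilibria are pure. A mechanism \emph{$\eps$-implements} a class if, for every profile in the class, an NE exists and every NE has loss at most $\eps$.

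The mechanism \emph{uses $K$ bits} if it has at most $2^K$ message profiles. It \emph{uses $K$ numbers} if its message profiles lie in $\R^K$ and an NE can be selected continuously on the class, where costs carry the topology of locally uniform convergence. Some condition of this kind is needed, since otherwise one real number could encode many.

\subsection{Horizon-Free Mechanism}

Let $N=T$, or let Assumption~\ref{a:1} hold and $N_0\le N<T$. We define a mechanism $\mathcal M_N$. If $N<T$, the principal adds the constraints $x^{(i)}_N=0$ and applies zero input from stage $N$ on. In both cases, let $P$ be the nonempty compact polytope of permitted plans $u=(u_0,\dots,u_{N-1})$.

The trajectory of agent $i$ up to stage $N$ is an affine function of $u$. Let $R_i$ consist of a maximal independent set of rows of its linear part. Since $x_0$ is fixed, $R_i$ has $r_i\le(n_i+m_i)N$ rows. The vector $y_i=R_iu$ determines the agent's trajectory affinely. Hence the agent's constraints take the form $G_iy_i\le b_i$, and its cost is a differentiable convex function $V_i(y_i)$. (For $N<T$, this is the sum of the first $N$ stage costs.) Stack the $R_i$ into $R$ and the $b_i$ into $b$, and put $G=\mathrm{diag}(G_i)$ and $\Gamma=GR$. Then $R$ is injective and $P=\{u:\Gamma u\le b\}$. We write $\mathcal N(u)$ for the normal cone of $P$ at $u$.

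Agent $i$ reports a target $\theta_i\in\R^{r_i}$. The principal solves the surrogate problem
\begin{equation}\label{e:sur}
\textstyle u(\theta)=\arg\min_{u\in P}\ \frac12\sum_i|R_iu-\theta_i|^2 .
\end{equation}
Thus a plan $u\in P$ equals $u(\theta)$ exactly when $R^\top(\theta-Ru)\in\mathcal N(u)$.

The fees use a particular multiplier of (\ref{e:sur}). For $\nu\in\R^{mN}$, let $\Lambda(\nu)$ be the point of $\{\mu\ge0:\Gamma^\top\mu=\nu\}$ that minimizes first $b^\top\mu$ and then the entries of $\mu$ in order. The first minimum is attained by duality with $\max_{u\in P}\nu^\top u$. The later ones are linear programs bounded below by zero. Put
\[
\mu(\theta)=\Lambda\big(R^\top(\theta-Ru(\theta))\big),
\]
and let $\mu_i(\theta)$ be the block belonging to the constraints of agent $i$. That agent pays
\begin{align}
p_i(\theta)&=\phi_i(R_iu(\theta);\theta_{-i})+|\mu_i(\theta)|-h_i(\theta_{-i}),\label{e:fee}\\
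\phi_i(y;\theta_{-i})&=\textstyle\min\big\{\frac12\sum_{j\ne i}|R_ju-\theta_j|^2:\ u\in\R^{mN},\ R_iu=y\big\}.\nonumber
\end{align}
The first term is a Groves fee computed without the constraints, and it is a convex quadratic in $y$. The second term charges the agent when its own constraints carry a multiplier. The third is a rebate. To define it, let $\Pi$ be the orthogonal projector onto the range of $R$, and let $W_{jk}$ be the blocks of $W=\Id-\Pi$. We set $h_i=0$ if $I=2$, and otherwise
\begin{equation}\label{e:reb}
h_i(\theta_{-i})=\frac12\sum_{j\ne i}\theta_j^\top W_{jj}\theta_j+\frac{I-1}{2(I-2)}\sum_{j,k\ne i,\ j\ne k}\theta_j^\top W_{jk}\theta_k .
\end{equation}

\section{Equilibrium Characterization}\label{s:eq}

We first show that every NE of $\mathcal M_N$ produces the best plan in $P$. We then compare that plan with the efficient trajectory for horizon $T$.

\begin{lemma}\label{l:mult}
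(i) If $\nu\in\mathcal N(u)$, then $\Lambda(\nu)$ is supported on constraints active at $u$. (ii) If $\mu'\ge0$ is supported within the support of some $\Lambda(\nu)$, then $\Lambda(\Gamma^\top\mu')=\mu'$. (iii) The map $\Lambda$ is continuous.
\end{lemma}

\begin{proof}
Part (i) is complementary slackness. For (ii), suppose that $\mu''\ge0$ has $\Gamma^\top\mu''=\Gamma^\top\mu'$ and is lexicographically better than $\mu'$. For small $t>0$, the vector $\Lambda(\nu)+t(\mu''-\mu')$ is then feasible for $\nu$ and better than $\Lambda(\nu)$, a contradiction.

For (iii), let $S$ be the support of some $\Lambda(\nu)$. By (ii), $\Gamma^\top$ is injective on the orthant $\R^S_+$, and hence on $\R^S$. On the closed cone $\Gamma^\top\R^S_+$, the map $\Lambda$ is its linear inverse. Finitely many such cones cover $\R^{mN}$.
\end{proof}

The next lemma says that an agent can obtain any of its attainable trajectories without paying the multiplier charge.

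\begin{lemma}\label{l:reach}
For every $\theta_{-i}$ and $y\in R_iP$, some $\theta_i$ gives $R_iu(\theta)=y$ and $\mu_i(\theta)=0$.
\end{lemma}

\begin{proof}
Let $\bar u$ minimize $\frac12\sum_{j\ne i}|R_ju-\theta_j|^2$ subject to $u\in P$ and $R_iu=y$. The constraints are affine, so there is a vector $\xi$ with
\[
\textstyle\sum_{j\ne i}R_j^\top(\theta_j-R_j\bar u)+R_i^\top\xi\in\mathcal N(\bar u).
\]
The report $y+\xi$ therefore produces $\bar u$, with some multiplier $\mu$. Let $\mu'$ be $\mu$ with block $i$ set to zero. The report $\theta_i=y+\xi-G_i^\top\mu_i$ gives $R^\top(\theta-R\bar u)=\Gamma^\top\mu'$. This vector is in $\mathcal N(\bar u)$ by Lemma~\ref{l:mult}(i), so $u(\theta)=\bar u$. By Lemma~\ref{l:mult}(ii), $\mu(\theta)=\mu'$.
\end{proof}

Split a message profile into $\hat y=\Pi\theta$ and $\pi=\theta-\hat y$. Then $R^\top\pi=0$, and $\pi_i$ plays the role of a price for agent $i$. The function $\phi_i(y;\theta_{-i})+\frac12|y-\theta_i|^2$ is the minimum of $\frac12|Ru-\theta|^2$ subject to $R_iu=y$. It is therefore minimized at $\hat y_i$, with value $\frac12|\pi|^2$. Hence
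\begin{equation}\label{e:env}
\textstyle\nabla\phi_i(\hat y_i;\theta_{-i})=\pi_i,\qquad \phi_i(\hat y_i;\theta_{-i})=\frac12(|\pi|^2-|\pi_i|^2).
\end{equation}

\begin{lemma}\label{l:ne}
A profile $\theta$ is an NE if and only if $\hat y\in RP$ and each $\hat y_i$ minimizes $V_i(y)+\pi_i^\top y$ over $R_iP$. In that case $Ru(\theta)=\hat y$ and $\mu(\theta)=0$.
\end{lemma}

\begin{proof}
By (\ref{e:fee}) and Lemma~\ref{l:reach}, $\theta_i$ is a best response exactly when $\mu_i(\theta)=0$ and $R_iu(\theta)$ minimizes $V_i+\phi_i$ over $R_iP$. All blocks of $\mu(\theta)$ vanish exactly when $R^\top(\theta-Ru(\theta))=0$. This means $Ru(\theta)=\hat y$, which holds exactly when $\hat y\in RP$. By (\ref{e:env}), the convex functions $V_i+\phi_i$ and $V_i(y)+\pi_i^\top y$ have the same gradient at $\hat y_i$. So $\hat y_i$ minimizes one over the convex set $R_iP$ if and only if it minimizes the other.
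\end{proof}

Let $u^N$ be the unique minimizer of $J$ over $P$, and let $\Delta(N,T)$ be its loss. Clearly $\Delta(T,T)=0$. For $N<T$, the difficulty is that the efficient trajectory may still be far from the origin at stage $N$. We therefore fade it out gradually.

\begin{lemma}\label{l:fade}
Under Assumption~\ref{a:1}, $\sup_{T>N}\Delta(N,T)\to0$ as $N\to\infty$ for every admissible profile. Moreover, for $C\le N<T$,
\[
\Delta(N,T)\le CN^{1-q}\ \text{ on }\mathcal C(q,\beta),\qquad
\Delta(N,T)\le C\rho^N\ \text{ on }\mathcal Q(\alpha,\beta).
\]
\end{lemma}

\begin{proof}
Write $l(w)=\sum_il_i(w^{(i)})$. For the first claim take $q=2$ in what follows. Fix an integer $k_0\ge2n$, let $N>\max\{k_0,N_0\}$, and set $s_k=\min\{1,((k+k_0)/N)^q\}$. Define a correction $d_k=(\xi_k,F\xi_k)$ by
\[
\xi_0=0,\qquad \xi_{k+1}=(A+BF)\xi_k+(s_{k+1}-s_k)(x^*_{k+1}-x^\circ_{k+1}).
\]
Substitution shows that
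\begin{equation}\label{e:mix}
\tilde w_k=(1-s_k)w^*_k+s_k\,(w^\circ_k+d_k/s_k)
\end{equation}
satisfies the dynamics and starts at $\bar x$.

Since $(A+BF)^n=0$ and $\X$ is bounded, we have $|d_k|\le C\sum_j(s_{j+1}-s_j)$, where the sum is over $\max\{0,k-n\}\le j<k$. For these $j$, Bernoulli's inequality gives
\[
s_{j+1}-s_j\le\frac{q\,s_{j+1}}{j+1+k_0}\le\frac{2q\,s_k}{k+k_0}.
\]
Also $s_j=1$ for $j\ge N-k_0$. Hence, with $C$ independent of $k_0$,
\begin{equation}\label{e:corr}
\textstyle |d_k|/s_k\le C/(k+k_0),\qquad \sum_{k<N}|d_k|\le C,\qquad d_N=0 .
\end{equation}
Take $k_0$ so large that $w^\circ_k+d_k/s_k\in\X\times\U$ for all $k$. Then (\ref{e:mix}) is feasible and $\tilde x_N=0$, so it defines a plan in $P$. The costs are convex and nonnegative, which gives
\begin{equation}\label{e:gap}
\textstyle\Delta(N,T)\le\sum_{k<N}s_k\,l(w^\circ_k+d_k/s_k).
\end{equation}
The first $N_0$ terms total at most $N_0((N_0+k_0)/N)^q\max_{\X\times\U}l$. In the remaining terms $w^\circ_k=0$, so by (\ref{e:corr}) they total at most
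\[
C\sup\{l(w)/|w|:\ 0<|w|\le C/k_0\}.
\]
Since $\nabla l(0)=0$, letting $N\to\infty$ and then $k_0\to\infty$ proves the first claim. On $\mathcal C(q,\beta)$ we keep $k_0$ fixed. Each remaining term is at most $Cs_k(k+k_0)^{-q}\le CN^{-q}$, so (\ref{e:gap}) is at most $CN^{1-q}$.

Now consider $\mathcal Q(\alpha,\beta)$, and let $\tau_k$ be the total cost of $w^*$ from stage $k$ on. Comparison with $w^\circ$ gives $\tau_k\le\tau_0\le C$. If $|x^*_k|\le c$, the deadbeat continuation is feasible, so optimality gives $\tau_k\le C|x^*_k|^2$. If $|x^*_k|>c$, the same bound follows from $\tau_k\le C$. Together with $\tau_k-\tau_{k+1}\ge\alpha|x^*_k|^2$, this yields $\alpha|x^*_k|^2\le\tau_k\le C\rho^k$. For large $N$, follow $w^*$ until stage $N-n$ and then apply $F$. This plan is in $P$ and has loss at most $C|x^*_{N-n}|^2\le C\rho^N$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{t:main}
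\textbf{(Horizon-Free Implementability):} The following hold for admissible profiles.
\begin{itemize}
\item[(a)] $\mathcal M_N$ has an NE, and every NE produces $u^N$. In particular, every NE of $\mathcal M_T$ is efficient.
\item[(b)] $\mathcal M_N$ uses at most $(n+m)N$ numbers, and its outcome and fees are continuous. If $I\ge3$, the sum of the fees is nonnegative at every message profile and zero at every NE.
\item[(c)] Under Assumption~\ref{a:1}, a suitable $\mathcal M_N$ $\eps$-implements $\mathcal Q(\alpha,\beta)$ with at most $C\min\{T,\log(1/\eps)\}$ numbers. Likewise, a suitable $\mathcal M_N$ $\eps$-implements $\mathcal C(q,\beta)$ with at most $C\min\{T,\eps^{-1/(q-1)}\}$ numbers.
\end{itemize}
\end{theorem}

\begin{proof}
(a) Let $\theta$ be an NE and $u\in P$. Lemma~\ref{l:ne} gives
\[
V_i(R_iu(\theta))+\pi_i^\top R_iu(\theta)\le V_i(R_iu)+\pi_i^\top R_iu .
\]
On summing over $i$, the price terms vanish because $R^\top\pi=0$. Thus $u(\theta)=u^N$.

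For existence, let $\sigma$ stack the gradients $\nabla V_i(R_iu^N)$, so that $-R^\top\sigma\in\mathcal N(u^N)$. Put
\begin{equation}\label{e:sel}
\lambda=\Lambda(-R^\top\sigma),\qquad \theta^*=Ru^N-\sigma-G^\top\lambda .
\end{equation}
Since $R^\top(\sigma+G^\top\lambda)=0$, this profile has $\hat y=Ru^N$ and $\pi=-\sigma-G^\top\lambda$. By Lemma~\ref{l:mult}(i), the pair $(\hat y_i,\lambda_i)$ satisfies the KKT conditions for minimizing $V_i(y)+\pi_i^\top y$ over $\{y:G_iy\le b_i\}$. This set contains $R_iP$, so $\theta^*$ is an NE by Lemma~\ref{l:ne}.

(b) The outcome is a projection, and the fees are continuous by Lemma~\ref{l:mult}(iii). The unique minimizer $u^N$ over the compact set $P$ depends continuously on the profile. Locally uniform convergence of differentiable convex functions to such a function implies locally uniform convergence of the gradients \cite[Thm.~25.7]{rock}. So (\ref{e:sel}) is a continuous selection, and it lies in a space of dimension $\sum_ir_i\le(n+m)N$.

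Let $I\ge3$. When (\ref{e:reb}) is summed over $i$, each diagonal term occurs $I-1$ times and each off-diagonal term $I-2$ times. Hence $\sum_ih_i=\frac{I-1}2\theta^\top W\theta=\frac{I-1}2|\pi|^2$. Convexity and (\ref{e:env}) give
\[
\textstyle\sum_i\phi_i(R_iu(\theta);\theta_{-i})\ge\frac{I-1}2|\pi|^2+\pi^\top(Ru(\theta)-\hat y)=\frac{I-1}2|\pi|^2 .
\]
Thus $\sum_ip_i\ge0$. At an NE we have $Ru(\theta)=\hat y$ and $\mu(\theta)=0$, so equality holds.

(c) Choose $N$ from Lemma~\ref{l:fade} so that the loss is at most $\eps$ on the class. If this gives $N\ge T$, use $\mathcal M_T$.
\end{proof}

We add two remarks on Theorem~\ref{t:main}. First, the agents can learn an equilibrium without knowing one another's costs. (In \cite{ha}, learning is examined by simulation.) Suppose that the principal tells agent $i$ once how $y_i$ determines its trajectory, and returns $\hat y_i$ after each round. The agent updates
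\[
\textstyle y_i^+=\arg\min_{G_iy\le b_i}\big\{V_i(y)+\pi_i^\top y+\frac12|y-\hat y_i|^2\big\},\qquad \theta_i^+=\theta_i+y_i^+-\hat y_i .
\]
Here $y^+=\mathrm{prox}((2\Pi-\Id)\theta)$, where $\mathrm{prox}$ is the proximal map of the constrained costs. So the update is the Douglas--Rachford map \cite{lions}, the average of the identity and the nonexpansive map $(2\,\mathrm{prox}-\Id)(2\Pi-\Id)$. In finite dimension, the iterates of such an average converge to a fixed point whenever one exists. The profile (\ref{e:sel}) is a fixed point, and every fixed point is an NE by Lemma~\ref{l:ne}. Agents who follow this rule thus converge to an NE from any start, with a feasible plan in every round.

Second, one more number $t_i$ per agent makes participation worthwhile relative to any fixed plan $u^0\in P$. Let $f_i(\theta)=\pi_i^\top R_i(u(\theta)-u^0)-p_i(\theta)$, and charge $p_i+t_{i+1}+|t_i-f_{i-1}(\theta)|$, with indices modulo $I$. Each agent can always set the last term to zero, so the equilibrium values of $\theta$ are unchanged. The equilibrium fees are $\pi_i^\top R_i(u^N-u^0)$, which sum to zero for every $I\ge2$. By Lemma~\ref{l:ne}, each agent's cost plus fee is at most $V_i(R_iu^0)$.

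Rounding the messages of $\mathcal M_N$ need not preserve exact equilibria. To count bits we use a second mechanism. Its purpose is to settle the amount of information required, and we make no learning claim for it.

\begin{theorem}\label{t:bits}
\textbf{(Finite Messages):} Under Assumption~\ref{a:1}, the class $\mathcal Q(\alpha,\beta)$ can be $\eps$-implemented with $C\min\{T,\log(1/\eps)\}\log(1/\eps)$ bits. The class $\mathcal C(q,\beta)$ can be $\eps$-implemented with $C\min\{T,\eps^{-1/(q-1)}\}\log(1/\eps)$ bits.
\end{theorem}

\begin{proof}
It suffices to achieve loss $(I+3)\eps$. Choose $N$ as in Theorem~\ref{t:main}(c). Represent a plan in $P$ by the vector $z$ of its states and inputs up to stage $N$, and let $z^N$ represent $u^N$. These vectors have at most $CN$ entries, each bounded by $C$. The stage and terminal costs are convex and uniformly bounded on a fixed neighborhood of the constraint sets. So the partial derivatives of $J$ at these vectors are also bounded by $C$.

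Let $\eta=c\eps/N$. In the maximum norm, take an $\eta$-net $Z$ of the represented plans and an $\eta$-net $\Sigma$ of a cube containing all these gradients. Each needs at most $(CN/\eps)^{CN}$ points. Call $(z,\sigma)\in Z\times\Sigma$ a \emph{certificate} if $\sigma^\top(z'-z)\ge-\eps$ for all $z'\in Z$. Let $\sigma_i$ be $\sigma$ with the entries not owned by agent $i$ set to zero.

Each agent sends a certificate, a proposal in $Z$, and one bit. This takes $CN\log(N/\eps)$ bits in total, which is within the stated bounds. The rules are:
\begin{enumerate}
\item If all certificates equal $(z,\sigma)$ and all proposals equal $z$, apply $z$ and charge nothing.
\item If all certificates equal $(z,\sigma)$ and only agent $i$ proposes some $z'\ne z$, apply $z'$ and charge that agent $\eps-\sigma_i^\top(z'-z)$.
\item Otherwise, apply a fixed plan and charge every agent a uniform upper bound for the $V_i$ on $Z$.
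\end{enumerate}
Under rules 2 and 3 there is an extra fee of $1$. Agent 1 pays it if the bits of agents 1 and 2 agree, and agent 2 pays it if they differ.

Whoever pays the extra fee gains by flipping its bit, so every NE falls under rule 1. A deviating agent can choose its bit to avoid that fee. Hence such a profile is an NE only if
\begin{equation}\label{e:obj}
V_i(z')-V_i(z)\ge\sigma_i^\top(z'-z)-\eps\qquad\text{for all $i$ and all }z'\in Z.
\end{equation}
This condition is also sufficient, since a deviation to rule 3 is never profitable. Summing (\ref{e:obj}) and using the certificate gives $J(z)\le J(z')+(I+1)\eps$. For $z'$ nearest to $z^N$ we have $J(z')\le J(z^N)+\eps$. So every NE has loss at most $(I+3)\eps$.

For existence, optimality and convexity give, for all $z'\in Z$,
\[
\nabla J(z^N)^\top(z'-z^N)\ge0,\qquad V_i(z')-V_i(z^N)\ge\nabla V_i(z^N)^\top(z'-z^N).
\]
Replace $z^N$ and $\nabla J(z^N)$ by nearest points $z\in Z$ and $\sigma\in\Sigma$. Each side changes by at most $CN\eta$, which is at most $\eps/2$ for small $c$. Thus $(z,\sigma)$ is a certificate that satisfies (\ref{e:obj}).
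\end{proof}

\section{Communication Lower Bounds}\label{s:lower}

A mechanism need not truncate the horizon. Since the stage costs do not change with time, it might instead ask for a short description of them. We show that no such approach improves the orders above. The first step reduces the question to finding many profiles that demand different trajectories.

\begin{lemma}\label{l:count}
Let $K\ge1$ and $0<t\le2$. Suppose a class contains a continuous family of profiles indexed by $a\in[-1,1]^K$. Suppose also that, whenever $|a-a'|_\infty\ge t$, no feasible trajectory has loss at most $\eps$ under both $a$ and $a'$. Then $\eps$-implementing the class requires at least $K$ numbers, and at least $K\log_2\lfloor1+2/t\rfloor$ bits.
\end{lemma}

\begin{proof}
Parameters at distance at least $t$ cannot share an NE. By the Borsuk--Ulam theorem, a continuous map from the boundary of the cube to $\R^{K-1}$ takes the same value at some pair $a,-a$. Such a pair is at distance $2$, which gives the first bound. A grid of spacing $t$ gives the second.
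\end{proof}

\begin{theorem}\label{t:lower}
\textbf{(Optimality):}
\begin{itemize}
\item[(a)] Let $(A,B)$ be controllable, let $A$ be invertible, and let the origin be interior to $\X\times\U$. Let $\bar x\ne0$ be sufficiently small. Then $\eps$-implementing $\mathcal Q(\alpha,\beta)$ requires at least $K=\lfloor c\min\{T,\log(1/\eps)\}\rfloor$ numbers, and at least $\frac K4\log_2(1/\eps)$ bits.
\item[(b)] For every $0<\gamma<1/(q-1)$, there is a system satisfying Assumption~\ref{a:1} for which $\eps$-implementing $\mathcal C(q,\beta)$ requires at least $\lfloor c\min\{T,\eps^{-\gamma}\}\rfloor$ numbers, and at least as many bits.
\end{itemize}
\end{theorem}

\begin{proof}
(a) We verify the hypothesis of Lemma~\ref{l:count} with $t=\eps^{1/4}$, for every $K\ge1$ such that $T\ge C_1K$ and $\eps\le e^{-C_1K}$. The constant $C_1$ is chosen last. The idea is that an optimal trajectory passes through many scales, and the cost can be changed independently at each of them.

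\emph{Base trajectory.} Let $\kappa=(\alpha+\beta)/2$, and let $J^0$ be the total cost when every $l_i$ and $g_i$ equals $\kappa|\cdot|^2$. Let $\hat w$ minimize $J^0$ subject only to the dynamics. Its cost from stage $k$ on is $\kappa\hat x_k^\top S_k\hat x_k$, where the Riccati matrices satisfy $\Id\preceq S_k\preceq C\,\Id$ by comparison with deadbeat control. This cost falls by at least $\kappa|\hat x_k|^2$ at stage $k$. Also $\hat u_k=-B^\top S_{k+1}\hat x_{k+1}$, so $(\Id+BB^\top S_{k+1})\hat x_{k+1}=A\hat x_k$. Since $A$ is invertible, we obtain
\begin{equation}\label{e:two}
|\hat x_{k+j}|\le C\rho^j|\hat x_k|,\qquad|\hat u_k|\le C|\hat x_k|,\qquad|\hat x_{k+1}|\ge c|\hat x_k|,
\end{equation}
with constants independent of $\bar x$. For small $\bar x$, every trajectory within $2\max_k|\hat x_k|$ of $\hat w$ at each stage is therefore feasible.

Fix an integer $H\ge n$ with $C\rho^H\le1/(4\sqrt n)$. At each of the stages $H,2H,\dots,nKH$, some entry of $\hat x_k$ has modulus at least $|\hat x_k|/\sqrt n$. One index $\ell$ serves at $K$ of these stages, say $k_1<\dots<k_K$. Put $\zeta_j=\hat x_{k_j,\ell}$ and $\zeta=|\zeta_K|$. By (\ref{e:two}),
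\[
|\zeta_{j+1}|\le|\zeta_j|/4,\qquad\zeta\ge e^{-CK}.
\]
Moreover, there is $L\le CK$ such that $|\hat x_k|\le\zeta/4$ for $k\ge L$. For large $C_1$ we have $T\ge\max\{nKH,L+n\}$.

\emph{The family.} Let $\chi$ equal $1$ on $[-\zeta/4,\zeta/4]$, vanish outside $(-\zeta/2,\zeta/2)$, and interpolate linearly in between. With $\eta=c\zeta^3$, set
\[
\textstyle\psi_a(s)=\eta\int_0^s\sum_{j=1}^Ka_j\,\chi(s'-\zeta_j)\,ds' .
\]
The summands have disjoint supports and vanish on $[-\zeta/2,\zeta/2]$. So $\psi_a'$ is $(4\eta/\zeta)$-Lipschitz and $|\psi_a(s)|\le(2\eta/\zeta)s^2$. Add $\psi_a(x_\ell)$ to the stage cost of the agent who owns entry $\ell$. For small $c$, this is a continuous family in $\mathcal Q(\alpha,\beta)$. Its total costs $J^a$ have $C$-Lipschitz gradients in the Euclidean norm $\|\cdot\|$ of whole trajectories, and $|J^a-J^0|\le C(\eta/\zeta)J^0$.

Suppose that $w$ has loss at most $\eps$ under both $a$ and $a'$, where $|a_j-a_j'|\ge t$. From $J^a(w)\le J^a(\hat w)+\eps$ and $J^0(\hat w)\le C$, we get
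\[
\kappa\|w-\hat w\|^2=J^0(w)-J^0(\hat w)\le C(\eta/\zeta+\eps).
\]
For small $c$ and large $C_1$, this gives $\|w-\hat w\|\le\zeta/4$. Hence
\begin{equation}\label{e:flat}
|x_{k_j,\ell}-\zeta_j|\le\zeta/4,\qquad|x_{k,\ell}|\le\zeta/2\quad\text{for }k\ge L.
\end{equation}

\emph{An improving direction.} Let $e_\ell$ be the $\ell$th unit vector, and let $r\ge1$ be least with $e_\ell^\top A^{r-1}B\ne0$. Controllability gives $r\le n$. A trajectory $\delta=(\delta x,\delta u)$ from the zero state satisfies $\delta x_{k,\ell}=0$ for $k<r$, and
\[
\delta x_{k+r,\ell}=e_\ell^\top A^r\delta x_k+e_\ell^\top A^{r-1}B\,\delta u_k .
\]
Since $r\le k_j<L$, we can choose $\delta u_0,\dots,\delta u_{L-1}$ successively, with $|\delta u_k|\le C(1+|\delta x_k|)$, so that $\delta x_{k_j,\ell}=1$ and $\delta x_{k,\ell}=0$ for all other $k\le L$. Apply $F$ afterwards. Then $1\le\|\delta\|\le e^{CK}$.

By (\ref{e:flat}), the derivatives of $J^a$ and $J^{a'}$ at $w$ along $\delta$ differ by exactly $\eta(a_j-a_j')$. One of them therefore has modulus at least $\eta t/2$. Move from $w$ by $\pm c\eta t\,\delta/\|\delta\|^2$, with the sign that decreases that cost. For small $c$ the step has norm at most $\zeta$, so the new trajectory is feasible. By the Lipschitz bound on the gradient, the cost falls by at least
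\[
c\eta^2t^2/\|\delta\|^2\ge e^{-CK}\sqrt\eps .
\]
For large $C_1$ this exceeds $\eps$, a contradiction.

(b) The idea is to use a rotating state as a clock that is expensive to disturb. A time-invariant cost can then ask for a separate input at each of $K$ stages. Scaling costs, fees and $\eps$ by a common factor changes nothing, so we take $\beta=3$.

\emph{The system.} Agent 1 has state $x\in\mathbb C^D\cong\R^{2D}$ and input $(u,v)\in\mathbb C^D\times\R$, with
\[
x_{k+1}=\Omega x_k+u_k,\qquad\Omega=\mathrm{diag}(e^{\mathrm i\omega_1},\dots,e^{\mathrm i\omega_D}),\qquad x_0=D^{-1/2}(1,\dots,1).
\]
The other agents are uncoupled scalar integrators that start at zero and have costs $|\cdot|^q$. Every real coordinate is constrained to $[-2,2]$. Assumption~\ref{a:1} holds with $N_0=1$.

Let $o_k=\Omega^kx_0$, a unit vector. For uniformly random $\omega$ and $k\ge1$, the event $|o_k-o_0|<k^{-2/D}$ has probability $O(k^{-2})$, and $o_k\ne o_0$ almost surely. By the Borel--Cantelli lemma we can fix $\omega$ such that $|o_k-o_0|\ge ck^{-2/D}$ for all $k\ge1$, with $c\le1$. Let $1\le K\le T$. Since $\Omega$ is an isometry, $o_0,\dots,o_{K-1}$ are at mutual distance at least $s=cK^{-2/D}$.

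\emph{The family.} Put $\sigma=s^2/16$. For $a=(a_0,\dots,a_{K-1})\in[-1,1]^K$, define, with the real inner product,
\[
E_a=\{(x,v):\ \langle x,o_k\rangle+|v-\sigma a_k|\le1\ \text{ for }0\le k<K\}.
\]
These convex inequalities are continuous in $a$ and strict at the origin. So the distance to $E_a$ is continuous in $a$, locally uniformly. Give agent 1 the costs
\[
l_1=|u|^q+\mathrm{dist}((x,v),E_a)^q+\eta|(x,u,v)|^q,\qquad g_1=\eta|x|^q,
\]
where $0<\eta\le1$. As $q>1$ and $0\in E_a$, this is a continuous family in $\mathcal C(q,3)$.

For every unit vector $x$ there is $v$ with $|v|\le\sigma$ and $(x,v)\in E_a$. To see this, let $k<K$ maximize $\langle x,o_k\rangle$ and take $v=\sigma a_k$. Inequality $k$ holds. For $j\ne k$ we have $|v-\sigma a_j|\le2\sigma$ and
\[
\langle x,o_j\rangle\le\tfrac12|o_j+o_k|\le\sqrt{1-s^2/4}\le1-2\sigma .
\]
With $u\equiv0$ and these values of $v$, only the terms containing $\eta$ remain. Choose $\eta$ so small that the optimal total cost is at most $\eps$ for every $a$.

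\emph{Separation.} Suppose that a trajectory has loss at most $\eps$ under both $a$ and $a'$, where $|a_k-a_k'|=2$. Its total cost is at most $2\eps$ under both. H\"older's inequality gives
\[
\textstyle|x_k-o_k|\le\sum_{j<k}|u_j|\le K^{1-1/q}(2\eps)^{1/q}.
\]
After exchanging $a$ and $a'$ if necessary, $|v_k-\sigma a_k|\ge\sigma$. The function $\langle x,o_k\rangle+|v-\sigma a_k|-1$ is $\sqrt2$-Lipschitz and nonpositive on $E_a$. Hence
\[
\sigma-|x_k-o_k|\le\sqrt2\,\mathrm{dist}((x_k,v_k),E_a)\le\sqrt2\,(2\eps)^{1/q}.
\]
The last two displays force $\eps\ge cK^{-(q-1)-4q/D}$. For smaller $\eps$, Lemma~\ref{l:count} applies with $t=2$. Choosing $D$ with $q-1+4q/D\le1/\gamma$ completes the proof.
\end{proof}

Letting $\eps\to0$ in part (a) shows that, for those systems, exact efficiency of all equilibria requires $\lfloor cT\rfloor$ numbers. The linear growth of $\mathcal M_T$ is therefore unavoidable.

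\section{HVAC Control Case Study}\label{s:hvac}

The building in \cite{ha} has four thermally coupled rooms. Each has one temperature and one input, and $B$ is a nonzero multiple of the identity. The mechanism of \cite{ha} asks each occupant for $8T+6$ numbers. In $\mathcal M_N$, the temperature $x_1^{(i)}$ is determined by $u_0^{(i)}$, so each occupant sends at most $2N-1$ numbers.

The proof of Theorem~\ref{t:main}(a,b) for $N=T$ uses only affine dynamics, compact polytopic constraints, and differentiable strictly convex costs. It therefore allows private set-points and a known forecast of the outside temperature. For $T=5$, nine numbers per room replace forty-six, and every equilibrium is efficient and budget balanced.

Now consider recovery from an initial offset, with no disturbance and with the desired temperatures at the origin. Up to a constant, the stage costs of \cite{ha} become
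\[
\textstyle\frac{\lambda_i}2x^2+\frac{1-\lambda_i}2\big(e^{(\gamma_iu)^2}-1\big).
\]
Take the terminal costs $\frac{\lambda_i}2x^2$, and let $(\lambda_i,\gamma_i)$ range over a compact subset of $(0,1)\times(0,\infty)$. All these profiles lie in one class $\mathcal Q(\alpha,\beta)$. Whenever Assumption~\ref{a:1} holds, $O(\log(1/\eps))$ numbers per room thus suffice for every horizon.

\section{Conclusion}

For controllable systems that can reach the origin strictly inside their constraints, near-efficiency of all pure equilibria on $\mathcal Q(\alpha,\beta)$ and $\mathcal C(q,\beta)$ can be secured with communication independent of the horizon. On the first class we found the optimal order, in numbers and in bits, for invertible $A$ and small nonzero initial states. On the second we found the optimal worst-case exponent. We have not determined the exponent for an individual system, the borderline case $q=1$, or the behavior of mixed equilibria.

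\begin{thebibliography}{99}
\bibitem{groves} T. Groves, ``Incentives in teams,'' \emph{Econometrica}, vol.~41, 1973.
\bibitem{yang} S. Yang and B. Hajek, ``VCG-Kelly mechanisms for allocation of divisible goods: Adapting VCG mechanisms to one-dimensional signals,'' \emph{IEEE J. Sel. Areas Commun.}, vol.~25, 2007.
\bibitem{johari} R. Johari and J. N. Tsitsiklis, ``Efficiency of scalar-parameterized mechanisms,'' \emph{Oper. Res.}, vol.~57, 2009.
\bibitem{farhadi} F. Farhadi, S. J. Golestani, and D. Teneketzis, ``A surrogate optimization-based mechanism for resource allocation and routing in networks with strategic agents,'' \emph{IEEE Trans. Autom. Control}, vol.~64, 2019.
\bibitem{ha} P. Hespanhol and A. Aswani, ``Surrogate optimal control for strategic multi-agent systems,'' arXiv:1903.07559, 2019.
\bibitem{sharma} S. Sharma and D. Teneketzis, ``Local public good provisioning in networks: A Nash implementation mechanism,'' arXiv:1208.0400, 2012.
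\bibitem{sinha} A. Sinha and A. Anastasopoulos, ``A general mechanism design methodology for social utility maximization with linear constraints,'' arXiv:1503.02240, 2015.
\bibitem{garjani} S. Garjani, M. Shokri, and H. Kebriaei, ``A systematic approach to mechanism design with stochastic dynamic stability,'' arXiv:2608.29130, 2026.
\bibitem{rr} S. Reichelstein and S. Reiter, ``Game forms with minimal message spaces,'' \emph{Econometrica}, vol.~56, 1988.
\bibitem{segal} I. R. Segal, ``Nash implementation with little communication,'' \emph{Theoretical Economics}, vol.~5, 2010.
\bibitem{luo} J. N. Tsitsiklis and Z.-Q. Luo, ``Communication complexity of convex optimization,'' \emph{J. Complexity}, vol.~3, 1987.
\bibitem{loeb} T. Groves and M. Loeb, ``Incentives and public inputs,'' \emph{J. Public Econ.}, vol.~4, 1975.
\bibitem{ledyard} T. Groves and J. Ledyard, ``Optimal allocation of public goods: A solution to the `free rider' problem,'' \emph{Econometrica}, vol.~45, 1977.
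\bibitem{keerthi} S. S. Keerthi and E. G. Gilbert, ``Optimal infinite-horizon feedback laws for a general class of constrained discrete-time systems: Stability and moving-horizon approximations,'' \emph{J. Optim. Theory Appl.}, vol.~57, 1988.
\bibitem{grune} L. Gr\"une and A. Rantzer, ``On the infinite horizon performance of receding horizon controllers,'' \emph{IEEE Trans. Autom. Control}, vol.~53, 2008.
\bibitem{maskin} E. Maskin, ``Nash equilibrium and welfare optimality,'' \emph{Rev. Econ. Stud.}, vol.~66, 1999.
\bibitem{devore} R. A. DeVore, R. Howard, and C. Micchelli, ``Optimal nonlinear approximation,'' \emph{Manuscripta Math.}, vol.~63, 1989.
\bibitem{rock} R. T. Rockafellar, \emph{Convex Analysis}. Princeton University Press, 1970.
\bibitem{lions} P.-L. Lions and B. Mercier, ``Splitting algorithms for the sum of two nonlinear operators,'' \emph{SIAM J. Numer. Anal.}, vol.~16, 1979.
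\end{thebibliography}

\end{document}
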